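\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Cone}{\mathbb{C}_3(\mathcal{S})}
\newcommand{\Sh}{\Sigma^{1/2}}

\title{A Short Proof of the Error Bound for the Feasible GLS-LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Nobari and Gibberd, an error bound
for the feasible GLS-LASSO with a sub-Gaussian design and AR($q$) errors. The
design is controlled for all whitening filters at once, so a rough estimate of
the autoregressive coefficients is enough. The only concentration inequality we
quote is Bernstein's inequality for independent scalars. The argument covers
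every order $q$, needs a sample size linear rather than quadratic in the
sparsity, and shows that the second-stage penalty need not be inflated. We also
correct two misprints in the original statement.
\end{abstract}

\noindent\textbf{Keywords:} LASSO, Feasible Generalized Least Squares,
Autoregression, Restricted Eigenvalues

\section{Introduction}

Serial correlation makes a sparse regression harder to estimate. Suppose that
\[
y=X\beta+e,\qquad e=Lu,
\]
where $X$ is a random $n\times p$ design, $\beta$ has $s$ non-zero entries, $u$
is white noise, and $e$ is a stationary autoregression of order $q$. For a
matrix $A$ with $n$ columns and a penalty $\lambda>0$, consider the problem
\begin{equation}\label{eq:lasso}
\min_{z\in\mathbb{R}^p}\Big[\frac1{2n}\|A(y-Xz)\|_2^2+\lambda\|z\|_1\Big].
\end{equation}
The choice $A=I$ gives the LASSO. Its error scales with the standard deviation
of $e_t$, which is large near a unit root. Generalized least squares (GLS)
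removes this factor by taking $A=R:=L^{-1}$. The feasible version (FGLS) takes
$A=\hat R$, built from an autoregression fitted to the LASSO residuals.

This procedure was proposed by Chronopoulos, Chrysikou and Kapetanios \cite{CCK}
and by Nobari and Gibberd \cite{NG}. The main result of the latter paper
\cite[Proposition 3.4]{NG} says that FGLS attains the white-noise rate, with a
restricted eigenvalue (RE) condition imposed only on the population covariance.
We know of no other proof of this result. The argument there obtains the sample
RE condition from the Hanson--Wright inequality, an $\epsilon$-net and the
reduction principle of Rudelson and Zhou \cite{RZ}. It bounds the fitted
coefficients through a Neumann series and six deviation estimates. For $q>2$ it
assumes a conjectured bound on $\|R^\top R\|_2$.

Our proof rests on three observations.
\begin{enumerate}
\item Every filtered design is a linear function of one lagged design. A union
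bound over a finite set, followed by an average, gives the RE condition for all
filters together.
\item Filters commute. The same RE bound, applied to the innovations, therefore
shows that the autoregression is well conditioned. We never need the sample
autocovariances of $e$ to concentrate.
\item Whatever filter is fitted, $\hat R^\top\hat Re$ lies in a subspace of
dimension at most $4q+1$ that does not depend on $X$. This deals with the
dependence between $\hat R$ and the design.
\end{enumerate}

The individual tools are known. The averaging step is Maurey's empirical method,
in the form used by Oliveira \cite[Lemma 5.1]{O} and Lecu\'e and Mendelson
\cite[Lemma 2.7]{LM}. Like Bellec \cite{B}, we use the fact that Maurey's
averages form a finite set. Splitting lagged rows into independent classes comes
from work on Toeplitz sensing matrices \cite{BHRWN,SYZ}. Passing a lower
eigenvalue bound from the input of a linear system to its output is an idea from
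system identification \cite{LW}. Our deviation bound is the self-normalized
inequality of \cite{APS,PLS}, which was applied to autoregressions in \cite{GR}.
The time-reversal symmetry that handles the first $q$ rows of $\hat R$ goes back
to Siddiqui \cite{S}.

Section \ref{sec:lasso} sets out the model and the basic bounds. Section
\ref{sec:gls} treats the rotated design and the fitted filter, and then states
the main result and compares it with that of \cite{NG}. Section \ref{sec:disc}
is a short discussion. All proofs are in the Appendix.

\subsection*{Notation}

For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius
norms. The restriction of $x$ to an index set $\Sp$ is $x_\Sp$. The sub-Gaussian
norm is $\|Z\|_{\psi_2}=\inf\{t>0:\E\exp(Z^2/t^2)\le2\}$. We take $p\ge2$,
$q,s\ge1$ and $\tau>1$, and write
\[
\ell=\log(p^\tau),\qquad \delta=\sqrt{\ell/n}.
\]
For a filter $b=(b_0,\dots,b_q)$ and a finite sequence $x$, put
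$(b*x)_t=\sum_{k=0}^qb_kx_{t-k}$ at those $t$ where every term is defined. Then
\begin{equation}\label{eq:filter}
\|b*x\|_2\le\|b\|_1\|x\|_2,\qquad a*(b*x)=b*(a*x).
\end{equation}
The $(n-q)\times n$ matrix of $x\mapsto b*x$ is $T_b$. The letters $c,C$ denote
positive absolute constants that may change from line to line. The symbol
$\lesssim$ hides a factor depending only on the constants $K_W$ and
$K_u/\sigma_u$ of Assumption \ref{ass}.

\section{The LASSO with Autoregressive Errors}\label{sec:lasso}

\subsection{A Deterministic Error Bound}

Let $\Sp$ be the support of $\beta$, and let
$\Cone=\{z:\|z_{\Sp^c}\|_1\le3\|z_\Sp\|_1\}$. We assume throughout that the
covariance $\Sigma$ of the rows of $X$ satisfies, for some $\kappa>0$,
\begin{equation}\label{eq:RE}
\|\Sh z\|_2\ge\kappa\|z\|_2\qquad\text{for all }z\in\Cone.
\end{equation}
The following standard lemma (cf.\ \cite{BRT}) serves for both stages.

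\begin{lemma}[LASSO Error]\label{lem:lasso}
Suppose that $\|X^\top A^\top Ae\|_\infty\le n\lambda/2$ and that, for some
$g>0$, we have $\|AXz\|_2\ge g\sqrt n\,\|\Sh z\|_2$ on $\Cone$. If
$\beta+\Delta$ solves \eqref{eq:lasso}, then $\Delta\in\Cone$ and
\[
\kappa\|\Delta\|_2\le\|\Sh\Delta\|_2\le\frac{3\lambda\sqrt s}{2g^2\kappa}.
\]
\end{lemma}

\subsection{The AR($q$) Setting}

Let $\phi\in\mathbb{R}^q$ and $\pi=(1,-\phi_1,\dots,-\phi_q)$. We assume that
$\phi$ is \emph{stationary}, meaning that $\pi(\omega)=\sum_k\pi_k\omega^k$ has
no zero with $|\omega|\le1$. Let $L$ be the lower-triangular Cholesky factor of
the $n\times n$ autocovariance matrix of this autoregression with unit innovation
variance. Write $v^2\ge1$ for the diagonal entry of $LL^\top$. As in \cite{NG},
\begin{equation}\label{eq:R}
R=L^{-1}=\begin{pmatrix}R_I\quad 0\\ T_\pi\end{pmatrix},
\qquad\text{so that}\qquad
\pi*e=u':=(u_{q+1},\dots,u_n).
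\end{equation}
Here $R_I$ is a $q\times q$ block that whitens the first $q$ observations.

\begin{assumption}[Sub-Gaussian Model]\label{ass}
The design is $X=W\Sh$, where $W$ has independent, centered, isotropic rows. The
vector $u$ is centered with covariance $\sigma_u^2I$. The objects $W$,
$(u_1,\dots,u_q)$, $u_{q+1},\dots,u_n$ are independent. For all unit vectors $a$
and $z$,
\[
\|a^\top u\|_{\psi_2}\le K_u,\qquad \|a^\top Wz\|_{\psi_2}\le K_W.
\]
We put $\rho^2=\max_j\Sigma_{jj}$ and $K_X=\rho K_W$.
\end{assumption}

This is Assumption 2.1 of \cite{NG}, with the independence used in the proofs
there written out. We need one fact about the matrices $R$ and $L$, and one
deviation bound.

\begin{lemma}[Operator Norms]\label{lem:spec}
For every $q$, we have $\|R\|_2\le\|\pi\|_1$ and $\|L\|_2\le16q\|\pi\|_1v^2$.
\end{lemma}

\begin{lemma}[Deviation Bound]\label{lem:mix}
Let a random vector $\xi$ and a random matrix $A$ satisfy
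\begin{equation}\label{eq:canon}
\E\exp\big(\xi^\top Ab-K^2\|Ab\|_2^2/2\big)\le1\qquad\text{for every fixed }b.
\end{equation}
For each fixed $\mu>0$, with probability at least $1-p^{-\tau}$,
\begin{equation}\label{eq:self}
\xi^\top A(A^\top A+\mu I)^{-1}A^\top\xi
\le K^2\big[2\ell+\log\det(I+A^\top A/\mu)\big].
\end{equation}
If $A$ is deterministic, then with probability at least $1-p^{-\tau}$,
\begin{equation}\label{eq:norm}
\|A^\top\xi\|_2\le2K\big(\|A\|_F+\|A\|_2\sqrt\ell\,\big).
\end{equation}
\end{lemma}

A sharper form of \eqref{eq:norm} is due to Hsu, Kakade and Zhang \cite{HKZ}.
In the following consequence, the vector $w$ is allowed to depend on $X$.

\begin{corollary}[Thresholding on a Subspace]\label{cor:sub}
Under Assumption \ref{ass}, let $V\subseteq\mathbb{R}^n$ be a subspace of
dimension at most $k$ that is determined by $u$. With probability at least
$1-p^{1-\tau}$,
\[
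\|X^\top w\|_\infty\le CK_X\sqrt{k\ell}\,\|w\|_2\qquad\text{for all }w\in V.
\]
\end{corollary}

\section{Regularized GLS with an Estimated Filter}\label{sec:gls}

All results in this section suppose Assumption \ref{ass}, condition
\eqref{eq:RE}, and
\begin{equation}\label{eq:n}
n\ge C_1\frac{\rho^2}{\kappa^2}\,q^4v^2s\,\max(1,\|\phi\|_\infty^2)\log(p^\tau),
\end{equation}
where $C_1$ is large enough in terms of $K_W$ and $K_u/\sigma_u$ alone.
Equivalently, the quantity
\[
\eta:=\frac\rho\kappa\,q^2v\,\|\pi\|_\infty\sqrt s\,\delta
\]
is at most $C_1^{-1/2}$.

\subsection{The Rotated Design}

\begin{proposition}[RE Condition for All Filters]\label{prop:re}
With probability at least $1-2p^{-\tau}$, for all $b\in\mathbb{R}^{q+1}$ and
all $z\in\Cone$,
\begin{gather}
\tfrac23\|b\|_2\|\Sh z\|_2\le n^{-1/2}\|b*(Xz)\|_2\le2\|b\|_2\|\Sh z\|_2,
\label{eq:reX}\\
\tfrac23\sigma_u\|b\|_2\le n^{-1/2}\|b*u'\|_2\le2\sigma_u\|b\|_2.
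\label{eq:reu}
\end{gather}
\end{proposition}

The second line is the first for a design with one column. This one result gives
the curvature needed in all three regressions of the procedure.

\subsection{Feasible GLS-LASSO}

Let $c_1>0$ be a sufficiently small absolute constant. The estimator is computed
in three steps.
\begin{enumerate}
\item Let $\hat\beta$ solve \eqref{eq:lasso} with $A=I$ and penalty
$\lambda_n=c_1^{-1/2}K_XK_uv\delta$. Put $\hat e=y-X\hat\beta$.
\item Let $\hat\phi$ be the least-squares AR($q$) fit to $\hat e$. That is,
$\hat\pi=(1,-\hat\phi_1,\dots,-\hat\phi_q)$ minimizes $\|b*\hat e\|_2$ subject
to $b_0=1$.
\item Let $\bar\beta$ solve \eqref{eq:lasso} with $A=\hat R$ and penalty
$\bar\lambda_n$, where $\hat R$ is the matrix \eqref{eq:R} for $\hat\phi$.
\end{enumerate}
If $\hat\phi$ is not stationary, the block $\hat R_I$ is undefined and we set it
to zero. The proof also covers the variant in which this block is always zero.

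\begin{proposition}[Error of the Fitted Filter]\label{prop:ar}
Let $d=\hat\pi-\pi$. With probability at least $1-5p^{1-\tau}$,
\[
\|d*e\|_2\lesssim\frac{\eta\,\sigma_u\sqrt n}{q},\qquad
\|d\|_2\lesssim\frac{\eta\,\|\pi\|_2}{\sqrt q}.
\]
\end{proposition}

We will use this only with $\eta$ below a small constant. The main result is as
follows.

\begin{proposition}[FGLS Error Bound]\label{prop:main}
Take any $a_n\ge1$, set
$\bar\lambda_n=c_1^{-1/2}K_XK_u\|\pi\|_2\,a_n\delta$, and let
$\bar\Delta=\bar\beta-\beta$. With probability at least $1-7p^{1-\tau}$,
\[
\kappa\|\bar\Delta\|_2\le\|\Sh\bar\Delta\|_2\le
\frac{6K_XK_u}{c_1^{1/2}\kappa\,\|\pi\|_2}\,a_n\sqrt{\frac{s\log(p^\tau)}{n}}.
\]
\end{proposition}

Let us check that this contains \cite[Proposition 3.4]{NG}. That result uses the
same penalties, with the particular value $a_n=1+c_4q^2v^2\delta$, and has
failure probability $20p^{1-\tau}$. It assumes \eqref{eq:RE} on a larger cone,
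together with
\[
n\ge c_2\kappa^{-2}q^4v^2s\,
\max\big[1,\ \kappa^{-2}\|\Sh\|_2^4\|\phi\|_\infty^2s\big]\log(p^\tau),
\]
where the sub-Gaussian parameters are treated as constants. We have
$\kappa\le\rho\le\|\Sh\|_2$, so $\kappa^{-2}\|\Sh\|_2^4\ge\rho^2$. Since also
$\rho\le K_X$, this condition with $c_2=C_1\max(1,K_X^2)$ implies \eqref{eq:n}.
Our bound gains a further factor $1/\|\pi\|_2\le1$.

The bound on $\|\bar\Delta\|_2$ is printed in \cite{NG} with $\kappa$ and
$\log p$ where we have $\kappa^2$ and $\log(p^\tau)$. These are misprints. The
inequality $\|\Delta\|_2\le3\lambda\sqrt s/\kappa^2$ of
\cite[Section 2.1]{NG}, from which the bound is derived, gives $\kappa^2$ and
$\log(p^\tau)$. Both corrections are also necessary. Take Gaussian data with
$\Sigma=\kappa^2I$, $q=1$, $\phi=0$ and $\beta=(1,0,\dots,0)$, and let
$n\to\infty$ with $p=\lfloor\log n\rfloor$ and $a_n\to1$. Then
$n^{-1}X^\top\hat R^\top\hat RX=\kappa^2I+o_P(1)$, and the optimality condition
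for the first coordinate gives
$\|\bar\Delta\|_2\ge(1-o_P(1))\bar\lambda_n/\kappa^2$. The printed bound equals
$6\bar\lambda_n/(\kappa\sqrt\tau)$, so it fails when $\sqrt\tau>6\kappa$.

\section{Discussion}\label{sec:disc}

The FGLS bound follows from Bernstein's inequality, one Gaussian integral and
linear algebra. The proof uses no net, reduction principle, Hanson--Wright
inequality or expansion of an inverse matrix, and no lemma of \cite{NG}.

It also settles three points in the original argument. First, Lemma
\ref{lem:spec} gives $\|R^\top R\|_2\le(q+1)\|\pi\|_2^2$ for all $q$, so no
conjecture is needed. Second, \cite{NG} uses the identity $\|L\|_2=v$, which
fails for correlated errors: when $q=1$, $\|L\|_2\to(1-|\phi|)^{-1}$ as
$n\to\infty$. Lemma \ref{lem:spec} replaces it at no cost in sample size. Third,
\cite{NG} applies a deviation bound for fixed matrices to the data-dependent
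$\hat R$. Proposition \ref{prop:re} and Corollary \ref{cor:sub} are uniform, so
they allow for this dependence.

We have not revisited the separate Gaussian oracle inequality of \cite{NG}, or
the sharper rate stated there for $\hat\phi$. The main result needs neither.

\section{Appendix}

We quote three textbook facts about scalar random variables
\cite[Sections 2.5--2.8]{V}.
\begin{itemize}
\item[(F1)] If $Z$ is centered, then
$\E\exp(tZ)\le\exp(Ct^2\|Z\|_{\psi_2}^2)$ for all real $t$.
\item[(F2)] If the $Z_i$ are independent and centered, then
$\|\sum_iZ_i\|_{\psi_2}^2\le C\sum_i\|Z_i\|_{\psi_2}^2$.
\item[(F3)] (Bernstein) If $Z_1,\dots,Z_N$ are independent, $\E Z_i^2=\sigma^2$
and $\|Z_i\|_{\psi_2}\le K\sigma$, then
$P[\,|N^{-1}\sum_iZ_i^2-\sigma^2|>\sigma^2/4\,]\le2\exp(-cN/K^4)$.
\end{itemize}
By (F1), condition \eqref{eq:canon} holds for every deterministic $A$ when $\xi$
is $u$ or $u'$, with $K=CK_u$, and when $\xi$ is a column of $X$, with $K=CK_X$.

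\subsection{Proofs for Section \ref{sec:lasso}}

\begin{proof}[Proof of Lemma \ref{lem:lasso}]
Optimality gives $n^{-1}X^\top A^\top A(e-X\Delta)=\lambda\zeta$, where $\zeta$
is a subgradient of $\|\cdot\|_1$ at $\beta+\Delta$. Thus
$\zeta^\top\Delta\ge\|\beta+\Delta\|_1-\|\beta\|_1
\ge\|\Delta_{\Sp^c}\|_1-\|\Delta_\Sp\|_1$. Taking the inner product with
$\Delta$,
\[
\tfrac1n\|AX\Delta\|_2^2\le\tfrac\lambda2\|\Delta\|_1-\lambda\zeta^\top\Delta
\le\tfrac\lambda2\big(3\|\Delta_\Sp\|_1-\|\Delta_{\Sp^c}\|_1\big).
\]
Hence $\Delta\in\Cone$ and
$g^2\|\Sh\Delta\|_2^2\le\frac32\lambda\sqrt s\|\Delta\|_2$. Now apply
\eqref{eq:RE}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spec}]
By the formula for the spectral density of an autoregression, $a^\top LL^\top a$
is the mean of $|\sum_ta_t\omega^t|^2/|\pi(\omega)|^2$ over the unit circle. So
the eigenvalues of $LL^\top$ lie between the extremes of $|\pi(\omega)|^{-2}$,
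and $v^2$ is the mean of this function. It follows that $\|R\|_2\le\|\pi\|_1$
and $\|L\|_2\le1/r$, where $r=\min_{|\omega|=1}|\pi(\omega)|$.

The function $\pi(\omega)$ is $q\|\pi\|_1$-Lipschitz in arc length. Hence
$|\pi(\omega)|\le2r$ on an arc of length $2r/(q\|\pi\|_1)\le2$. The circle has
length less than $8$, so
\[
v^2\ge\frac{2r}{8q\|\pi\|_1}\cdot\frac1{4r^2}=\frac1{16q\|\pi\|_1r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
This is the method of mixtures \cite{APS,PLS}. Rescale so that $K=1$.
Integrating \eqref{eq:canon} over $b\sim N(0,\mu^{-1}I)$ gives
\[
\E\Big[\det(I+A^\top A/\mu)^{-1/2}
\exp\big(\tfrac12\xi^\top A(A^\top A+\mu I)^{-1}A^\top\xi\big)\Big]\le1,
\]
and Markov's inequality gives \eqref{eq:self}. For deterministic $A\ne0$, take
$\mu=\|A\|_2^2$. The left side of \eqref{eq:self} is then at least
$\|A^\top\xi\|_2^2/(2\mu)$, and the log-determinant is at most $\|A\|_F^2/\mu$.
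This gives \eqref{eq:norm}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sub}]
Condition on $u$, and let $\Pi$ be the orthogonal projection onto $V$. For
$w\in V$, each column $X_j$ satisfies $|X_j^\top w|\le\|\Pi X_j\|_2\|w\|_2$.
Apply \eqref{eq:norm} with $A=\Pi$ to each of the $p$ columns, using
$\|\Pi\|_F\le\sqrt k$ and $\ell>1/2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:re}}

The statements of Section \ref{sec:gls} are invariant under rescaling $X$ and
$y$, so from now on $\rho=\sigma_u=1$. Then $\kappa\le1$ and $K_W,K_u\ge1$.
Whenever we take $\eta$ small, this is a condition on $C_1$.

Let $x_t$ be the $t$th row of $X$. Stack its lags as
$\xi_t=(x_t,\dots,x_{t-q})\in\mathbb{R}^D$, where $D=(q+1)p$. With $m=n-q$, put
\[
G=\E\xi_t\xi_t^\top=I_{q+1}\otimes\Sigma,\qquad
H=\frac1m\sum_{t>q}\xi_t\xi_t^\top-G,\qquad
k=1+\lceil32(q+1)s/\kappa^2\rceil.
\]

\emph{A finite set.} Fix $\theta\in\mathbb{R}^D$. By (F2),
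$\|\xi_t^\top\theta\|_{\psi_2}^2\le CK_W^2\,\theta^\top G\theta$. Within each
residue class of $t$ modulo $q+1$, the $\xi_t$ are independent. By \eqref{eq:n}
we may assume $n\ge18q$, so each class has at least $n/(3q)$ members. Applying
(F3) to each class shows that
\begin{equation}\label{eq:grid}
|\theta^\top H\theta|\le\tfrac14\theta^\top G\theta
\end{equation}
fails with probability at most $2(q+1)\exp\{-cn/(qK_W^4)\}$.

Let $\mathcal N$ be the set of averages of $k$ signed coordinate vectors of
$\mathbb{R}^D$, with repetitions allowed. Then
$\log|\mathcal N|\le k\log(2D)\le Cq^2s\ell/\kappa^2$, whereas
$n/q\ge C_1q^3s\ell/\kappa^2$. By the union bound, \eqref{eq:grid} holds on all
of $\mathcal N$ with probability at least $1-p^{-\tau}$. Fix such an outcome.

\emph{Averaging.} Let $\|\theta\|_1=1$. Draw $Y_1,\dots,Y_k$ independently, each
equal to $\operatorname{sign}(\theta_i)$ times the $i$th coordinate vector with
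probability $|\theta_i|$. Both $Y_1$ and the average $\bar Y$ lie in
$\mathcal N$, and $Y_1^\top GY_1\le1$. For any matrix $Q$,
\[
\E_Y\,\bar Y^\top Q\bar Y
=(1-\tfrac1k)\,\theta^\top Q\theta+\tfrac1k\,\E_Y\,Y_1^\top QY_1.
\]
Use this with $Q=H$ and $Q=G$, and apply \eqref{eq:grid} to $\bar Y$ and $Y_1$.
We get
\[
(1-\tfrac1k)|\theta^\top H\theta|
\le\tfrac14\big[(1-\tfrac1k)\theta^\top G\theta+\tfrac1k\big]+\tfrac1{4k}.
\]
By homogeneity, every $\theta\in\mathbb{R}^D$ satisfies
\[
|\theta^\top H\theta|\le\frac14\theta^\top G\theta+\frac{\|\theta\|_1^2}{2(k-1)}.
\]

Now take $\theta=b\otimes z$ with $z\in\Cone$. Then
$\xi_t^\top\theta=(b*(Xz))_t$ and
$\theta^\top G\theta=\|b\|_2^2\|\Sh z\|_2^2$. Also
\[
\|\theta\|_1^2=\|b\|_1^2\|z\|_1^2\le16(q+1)s\kappa^{-2}\,\theta^\top G\theta.
\]
Hence $|\theta^\top H\theta|\le\frac12\theta^\top G\theta$. Since
$8n/9\le m\le n$, this gives \eqref{eq:reX}. The same argument for the
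one-column design $u'$, with $\Sigma=s=\kappa=1$ and $m=n-2q$, gives
\eqref{eq:reu}. \qed

\subsection{Proof of Proposition \ref{prop:ar}}

Since $\|\pi\|_1\le2q\|\pi\|_\infty$ and $\ell>1/2$, the definition of $\eta$
gives
\begin{equation}\label{eq:eta}
q\|\pi\|_1v\sqrt{s\ell}/\kappa\le2\eta\sqrt n,\qquad
q^3\|\pi\|_1v\le4\eta^2n.
\end{equation}
In particular, Lemma \ref{lem:spec} gives $\|L\|_2\sqrt\ell\le32\eta v\sqrt n$.
Each row of $L$ has norm $v$, each row of $T_\pi$ has norm $\|\pi\|_2$, and
$\|T_\pi\|_2\le\|\pi\|_1$. Let $\partial$ consist of the first $2q$ and the last
$2q$ time indices. Five applications of \eqref{eq:norm} show that, with
probability at least $1-5p^{-\tau}$,
\begin{equation}\label{eq:sizes}
\max\left\{
\frac{\|u\|_2}{\sqrt n},\ \frac{\|e\|_2}{v\sqrt n},\
\frac{\|T_\pi^\top u'\|_2}{\|\pi\|_2\sqrt n},\
\frac{\|u_\partial\|_2}{\sqrt{q\ell}},\
\frac{\|e_\partial\|_2}{v\sqrt{q\ell}}\right\}\le CK_u.
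\end{equation}
We work on this event and that of Proposition \ref{prop:re}.

\emph{The first stage.} Corollary \ref{cor:sub} for the line spanned by $e$
gives $\|X^\top e\|_\infty\le CK_XK_uv\sqrt{n\ell}$. This is at most
$n\lambda_n/2$ if the absolute constant $c_1$ is small. By \eqref{eq:reX} with
$b=(1,0,\dots,0)$, Lemma \ref{lem:lasso} applies with $g=2/3$. So
$\hat\Delta=\hat\beta-\beta$ lies in $\Cone$, and \eqref{eq:eta} gives
\[
\epsilon:=3\|\pi\|_1\|\Sh\hat\Delta\|_2
\lesssim\|\pi\|_1v\sqrt s\,\delta/\kappa\lesssim\eta/q.
\]

\emph{Commuting the filters.} For every $b$ we have $b*u'=\pi*(b*e)$. So
\eqref{eq:filter} and \eqref{eq:reu} give
\begin{equation}\label{eq:excite}
\tfrac23\sqrt n\,\|b\|_2\le\|\pi\|_1\|b*e\|_2.
\end{equation}
Since $\hat e=e-X\hat\Delta$, combining this with \eqref{eq:reX} yields
\begin{equation}\label{eq:rel}
\|b*\hat e-b*e\|_2\le2\sqrt n\,\|b\|_2\|\Sh\hat\Delta\|_2
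\le\epsilon\|b*e\|_2\qquad\text{for all }b.
\end{equation}

\emph{The normal equations.} Let $E$ be the matrix with rows
$(e_{t-1},\dots,e_{t-q})$ for $q<t\le n$, and let $\Pi$ be the orthogonal
projection onto its column space. Put $h=d*e$, so that $\hat\pi*e=u'+h$. Because
$d_0=0$, we have $\Pi h=h$, and the normal equations give
$\langle\hat\pi*\hat e,d*\hat e\rangle=0$. Replace $\hat e$ by $e$ in both
factors, using \eqref{eq:rel}. This gives
\[
\langle u'+h,h\rangle\le(2\epsilon+\epsilon^2)\|u'+h\|_2\|h\|_2.
\]
For small $\eta$ we have $\epsilon\le1/6$. Then
$\|h\|_2\le\|\Pi u'\|_2+3\epsilon(\|u'\|_2+\|h\|_2)$, and so
\begin{equation}\label{eq:h}
\|h\|_2\le2\|\Pi u'\|_2+6\epsilon\|u'\|_2.
\end{equation}

It remains to bound $\Pi u'$. Row $t$ of $E$ is determined by
$u_1,\dots,u_{t-1}$. By (F1) and successive conditioning, \eqref{eq:canon} holds
for $\xi=u'$, $A=E$ and $K=CK_u$. Take $\mu=4n/(9\|\pi\|_1^2)$. By
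\eqref{eq:excite} we have $E^\top E\succeq\mu I$, and hence
$(E^\top E)^{-1}\preceq2(E^\top E+\mu I)^{-1}$. Each column of $E$ has norm at
most $\|e\|_2$. So \eqref{eq:self}, Hadamard's determinant inequality and
$\log(1+x^2)\le x$ for $x\ge0$ give
\[
\|\Pi u'\|_2^2\lesssim\ell+q\log\big(1+\|e\|_2^2/\mu\big)
\lesssim\ell+qv\|\pi\|_1\lesssim\eta^2n/q^2,
\]
where the last step uses \eqref{eq:eta}. Now \eqref{eq:h} gives
$\|h\|_2\lesssim\eta\sqrt n/q$. The bound on $\|d\|_2$ follows from
\eqref{eq:excite} with $b=d$, since $\|\pi\|_1\le\sqrt{2q}\,\|\pi\|_2$. The
events used fail with total probability at most
$(2+5+1)p^{-\tau}+p^{1-\tau}\le5p^{1-\tau}$. \qed

\subsection{Proof of Proposition \ref{prop:main}}

We stay on the events of the previous proof and check the two hypotheses of
Lemma \ref{lem:lasso} for $A=\hat R$. For small $\eta$, Proposition
\ref{prop:ar} gives $\|d\|_2\le\|d\|_1\le\|\pi\|_2/4$.

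\emph{The RE condition.} Discard the first $q$ rows of $\hat R$ and use
\eqref{eq:reX} with $b=\hat\pi$. For $z\in\Cone$,
\[
\|\hat RXz\|_2\ge\tfrac23\|\hat\pi\|_2\sqrt n\,\|\Sh z\|_2
\ge\tfrac12\|\pi\|_2\sqrt n\,\|\Sh z\|_2.
\]
So we may take $g=\|\pi\|_2/2$.

\emph{The threshold.} Write $R^\top R=T_\pi^\top T_\pi+B$, where $B$ is
$R_I^\top R_I$ padded with zeros, and define $\hat B$ from $\hat R_I$ in the same
way. Put
\[
M=T_{\hat\pi}^\top T_{\hat\pi}-T_\pi^\top T_\pi
 =T_d^\top T_\pi+T_{\hat\pi}^\top T_d,\qquad w=Me+\hat Be.
\]
Then $\hat R^\top\hat Re=T_\pi^\top u'+w$. We claim that
\begin{equation}\label{eq:w}
\|w\|_2\lesssim\eta\|\pi\|_2\sqrt{n/q}.
\end{equation}

On the interior indices $q<t\le n-q$, the vector $w$ agrees with
$T_d^\top u'+T_{\hat\pi}^\top h$. The interior entries of $T_d^\top u'$ are
exactly the entries of $(d_q,\dots,d_0)*u'$. By \eqref{eq:reu} and Proposition
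\ref{prop:ar}, the interior part of $w$ has norm at most
\[
2\sqrt n\,\|d\|_2+\|\hat\pi\|_1\|h\|_2\lesssim\eta\|\pi\|_2\sqrt{n/q}.
\]

For the other $2q$ indices, note that $M_{ij}=0$ when $|i-j|>q$, so only
$e_\partial$ contributes. Also
$\|M\|_2\le\|d\|_1(\|\pi\|_1+\|\hat\pi\|_1)\le\|\pi\|_1\|\pi\|_2$. Suppose that
$\hat B\ne0$. Then $\hat R^\top\hat R$ and $R^\top R$ are inverses of symmetric
Toeplitz matrices, so they commute with the time reversal $J$. Subtracting,
\[
M+(\hat B-B)=JMJ+J(\hat B-B)J.
\]
The last term vanishes on the leading $q\times q$ block, which carries
$\hat B-B$. Therefore $\|\hat B-B\|_2\le2\|M\|_2$. Moreover
$\|Be\|_2=\|R_I^\top(u_1,\dots,u_q)^\top\|_2\le\|\pi\|_1\|u_\partial\|_2$ by
Lemma \ref{lem:spec}. So, whether or not $\hat B=0$, this part of $w$ has norm at
most
\[
3\|M\|_2\|e_\partial\|_2+\|\pi\|_1\|u_\partial\|_2
\lesssim\|\pi\|_2\|\pi\|_1v\sqrt{q\ell}\le2\eta\|\pi\|_2\sqrt{n/q},
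\]
by \eqref{eq:sizes} and \eqref{eq:eta}. This proves \eqref{eq:w}.

The interior rows of $M$ are shifts of one another. So, whatever the value of
$\hat\pi$, the vector $w$ lies in
\[
V=\Big\{x\in\mathbb{R}^n:\ \text{for some }\gamma\in\mathbb{R}^{2q+1},\
x_t=\sum_{|k|\le q}\gamma_ke_{t+k}\ \text{ for all }q<t\le n-q\Big\}.
\]
This subspace is determined by $u$ and has dimension at most $4q+1$. Apply
Corollary \ref{cor:sub} to $V$ and to the line spanned by $T_\pi^\top u'$.
Outside a further event of probability at most $2p^{1-\tau}$,
\[
\|X^\top\hat R^\top\hat Re\|_\infty
\le CK_X\sqrt\ell\,\big(\|T_\pi^\top u'\|_2+\sqrt{4q+1}\,\|w\|_2\big)
\le CK_XK_u\|\pi\|_2\sqrt{n\ell}.
\]
Here we used \eqref{eq:sizes}, and took $\eta$ so small that \eqref{eq:w} gives
$\sqrt{4q+1}\,\|w\|_2\le\|\pi\|_2\sqrt n$. The last constant $C$ is absolute and
does not depend on $c_1$. We may therefore choose $c_1$ first, so that the right
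side is at most $n\bar\lambda_n/2$ for all $a_n\ge1$, and choose $C_1$
afterwards.

Lemma \ref{lem:lasso} now gives, with probability at least $1-7p^{1-\tau}$,
\[
\kappa\|\bar\Delta\|_2\le\|\Sh\bar\Delta\|_2
\le\frac{6\bar\lambda_n\sqrt s}{\kappa\|\pi\|_2^2}.
\]
Substituting the value of $\bar\lambda_n$ completes the proof. \qed

\end{document}
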